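# Provable Limits of Order-Blind In-Context Policy Optimization in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a bandit learner can achieve no regret without knowing the order of its observations. The question arises because one linear self-attention layer reduces a bandit history to two vectors, the pull counts and the reward totals. We allow an arbitrary randomized function of these vectors and an adaptive adversary. With two arms, every such policy has linear regret. With any number of arms, every such policy has regret $\Omega(T^{4/7})$, so the minimax rate $\sqrt T$ is never attainable. Both bounds use binary rewards and therefore hold for every permutation-invariant function of the history. With three or more arms, we construct a policy with sublinear regret, so Hannan consistency is possible exactly when $K\ge3$. Finally, we show that one step of order suffices: if each token carries the difference of two consecutive rewards, one linear self-attention layer has regret at most $8\sqrt{KT\log K}$.

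## 1 Introduction

With full information, no-regret learning does not need the order of past observations. Hedge uses only cumulative rewards, and a single attention layer can implement it (Park and Ozdaglar, 2026). In stochastic bandits, UCB similarly needs only counts and empirical means. Adversarial bandit algorithms work differently. Exp3 divides each reward by the probability with which the arm was chosen at that time (Auer et al., 2002), so its state depends on the order of events.

Yu et al. (2026) recently showed that, in their normal form, the logits of a linear self-attention (LSA) layer depend on a bandit history through two channels: the pull counts $\mathbf n_t$ and the reward totals $\mathbf g_t$. To fit policy optimization into these channels, they replaced importance weights by a penalty on the counts. They then coupled two trajectories through common random numbers to show that the effect of one reward perturbation decays. They did not study regret. Their reduction leads us to ask:

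> *Can any policy that sees only pull counts and reward totals learn against an adversary, and can it do so at the minimax rate?*

We settle both parts for every number of arms. Our contributions are:

- **Two arms.** Every such policy has regret $\Omega(T)$, with no assumption of continuity, symmetry or computability. The proof uses the two-trajectory coupling as an obstruction: runs with equal reward totals cannot pass each other without reaching the same state.
- **Any number of arms.** Every such policy has regret $\Omega(T^{4/7})$. For $K\ge3$, regret $\tilde O(T^{1-(K-2)/(6K-8)})$ is attainable, so the linear bound is specific to two arms.
- **A remedy.** Keeping the count penalty and subtracting the previous reward gives regret $O(\sqrt{KT\log K})$ in one LSA layer.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $a_+=\max(a,0)$. The all-ones vector is $\mathbf 1$, and $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/K$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

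## 2 Related Work

**Fragility of mean-based bandit algorithms.** Jun et al. (2018) attack UCB and $\epsilon$-greedy by corrupting rewards. The closest work is Xu et al. (2021). They state that every algorithm using only counts and empirical means can be driven to linear regret by $o(T)$ corruption, which would rule out sublinear regret with two arms. Their argument attacks an initial segment of rounds in a two-armed instance. That attack defeats the standard algorithms, but it cannot cover the whole class: Proposition A.5 gives a two-armed mean-based policy that recovers from any corrupted initial segment. To our knowledge, ours are the first proofs that this entire class misses the minimax rate.

**Order and importance weighting.** Schneider and Vodrahalli (2024) show that a stationary symmetric function of a bounded window of full-information rewards has linear regret. Our policies see the entire history and the time, and the obstruction comes from bandit feedback. Zimmert and Marinov (2024) obtain regret $O(\sqrt{KT\log T})$ without importance weights. Their update multiplies by the current probabilities, so it still depends on order.

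**In-context online learning.** Lin et al. (2023) implement stochastic bandit algorithms with transformers whose depth grows with the horizon. The single-layer analyses of Park et al. (2024) and Park and Ozdaglar (2026) use full loss vectors. We take the two-channel reduction, the count penalty and the use of coupled trajectories from Yu et al. (2026).

## 3 Preliminaries

In round $t\in[T]$, an adaptive adversary chooses $\mathbf w_t\in[0,1]^K$. It knows the policy and the past, but not the learner's current random draw. The learner draws $A_t\sim\mathbf p_t$ and observes $r_t=w_{t,A_t}$. With $\mathbf x_t=\mathbf e_{A_t}$, define
$$\mathbf n_t=\sum_{s\le t}\mathbf x_s,\qquad \mathbf g_t=\sum_{s\le t}r_s\mathbf x_s,\qquad \mathrm{Reg}_T(i)=\sum_{t\le T}(w_{t,i}-r_t).$$
The regret $R_T(\pi)$ of a policy is the supremum over adversaries of $\max_i\mathbb E\,\mathrm{Reg}_T(i)$. A policy is *Hannan consistent* if $\limsup_T\max_i\mathrm{Reg}_T(i)/T\le0$ almost surely against every adversary.

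**Tally policies.** We call $(\mathbf n_t,\mathbf g_t)$ the *tally*. A *tally policy* has the form $\mathbf p_{t+1}=\pi(\mathbf n_t,\mathbf g_t)$ for an arbitrary measurable map $\pi$, which may depend on $T$. The tally determines $t$. Actions use fresh randomness, with no persistent private seed.

**Linear self-attention.** An LSA layer maps a token matrix $\mathbf E$ to $\mathbf E+\mathbf W^{PV}\mathbf E\,\mathbf E^\top\mathbf W^{KQ}\mathbf E/\rho$, where $\rho$ is a normalizer. The policy is read from the first $K$ entries of the output at the query token $\mathbf q=(\mathbf 1;0)$.

## 4 Theoretical Guarantees for Tally Policies

We begin with two arms, where learning is impossible.

**Theorem 4.1 (Linear regret with two arms).** There is $c>0$ such that, for $K=2$, every $T$ and every tally policy $\pi$, we have $R_T(\pi)\ge cT$. Binary rewards suffice.

This does not extend to more arms by adding useless ones, because a policy can record information by pulling them. The next theorem shows that such records have a polynomial cost.

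**Theorem 4.2 (The minimax rate is unattainable).** There is $c>0$ such that, for every $K\ge2$, every $T$ and every tally policy $\pi$, we have $R_T(\pi)\ge cT^{4/7}$. Binary rewards suffice.

A third arm nevertheless makes learning possible.

**Theorem 4.3 (Sublinear regret with at least three arms).** Let $K\ge3$, $T\ge3$ and $\gamma=(K-2)/(6K-8)$. There is a tally policy that, against every adversary, satisfies
$$\mathbb E\big[(\max_i\mathrm{Reg}_T(i))_+\big]=O\big(K^{4/3}\,T^{1-\gamma}\log T\big).$$
The policy may be started at any prescribed time, from an arbitrary tally.

Together, the first and third theorems give a complete classification.

**Corollary 4.4.** For $K\ge2$, a Hannan consistent tally policy exists if and only if $K\ge3$.

**Remark 4.5.** With binary rewards, the tally determines the multiset of observed action–reward pairs. Theorems 4.1 and 4.2 therefore cover attention networks of any depth, width and precision that read these pairs without positional information or a causal mask. They also cover the teacher and student of Yu et al. (2026). The stability theorem of that paper concerns a single perturbation and is unaffected.

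## 5 Lagged-Baseline Policy Optimization

We now change the tokens from $(\mathbf x_t;r_t)$ to $(\mathbf x_t;r_t-r_{t-1})$.

> **Algorithm 1: Lagged-baseline policy optimization**
>
> **Input:** $W>0$. Set $\lambda=13/W$, $\mathbf s_0=W\mathbf 1$ and $r_0=0$.
>
> For $t=1,\dots,T$:
> 1. Draw $A_t$ from $\mathbf p_t=(\mathbf s_{t-1})_+/\|(\mathbf s_{t-1})_+\|_1$ and observe $r_t$.
> 2. Set $\mathbf s_t=\mathbf s_{t-1}+(r_t-r_{t-1}-\lambda)\boldsymbol\Pi\mathbf x_t$.

**Theorem 5.1.** For $K\ge2$ and $W=4\sqrt{T/(K\log K)}$, Algorithm 1 has $R_T\le8\sqrt{KT\log K}$. One LSA layer on the tokens $(\mathbf x_t;r_t-r_{t-1})$, with a constant normalizer, computes $\mathbf s_t/W$ exactly.

Playing in proportion to propensities comes from Erev and Roth (1998), reward baselines from reinforcement learning (Williams, 1992), and differences of consecutive observations from residual feedback (Zhang et al., 2022). The count penalty cancels a second-order error, much as the loss bias of Zimmert and Marinov (2024) does. By Theorem 4.2, no change of readout or normalizer could give this rate on the original tokens.

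## 6 Conclusion

Against an adaptive adversary, counts and reward totals never suffice for the minimax rate, and with two arms they do not suffice for learning. One lag of reward information restores the rate of Exp3 in a single attention layer. We have not determined the exact exponent for $K\ge3$. Our lower bounds also leave open oblivious adversaries and policies with a persistent private seed.

# Appendix

## A Proofs and Technical Details for Section 4

### A.1 Preliminaries and Key Lemmas

In the lower bounds, arms 1 and 2 receive rewards $w\in\{0,1\}^2$ and all other arms receive zero. Let $\mathcal X$ be the finite set of integer tallies with $t\le T$, $0\le g_k\le n_k$, and $g_k=0$ for $k\ge3$. Let $e_{kr}$ be the increment of the tally when arm $k$ returns $r$.

For $i\in\{1,2\}$, let $f_i(\xi)$ be the largest expected regret against arm $i$ over the remaining rounds, starting from $\xi\in\mathcal X$. Put $R=\max_if_i(0)\le R_T(\pi)$. Zero rewards show that $f_i\ge0$, and the first round shows that $R\ge1/2$. For $t(\xi)<T$ and $\mathbf p=\pi(\xi)$, dynamic programming gives
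$$\sigma_{i,w}(\xi):=f_i(\xi)-(w_i-p_1w_1-p_2w_2)-\sum_kp_kf_i(\xi+e_{kw_k})\ge0.\tag{1}$$

Write $F_u=uf_1+(1-u)f_2$ for $u\in[0,1]$. When $K=2$, put $p=p_1$ and $q=1-p$. Then (1) gives
$$F_u(\xi)\ge(u-p)(w_1-w_2)+pF_u(\xi+e_{1w_1})+qF_u(\xi+e_{2w_2}).\tag{2}$$
We call the first term on the right the *gain against $u$*. For $K=2$ we use the coordinates $\xi=(y,z)$, where $y=(t,g_1,g_2)$ and $z=n_1$.

**Lemma A.1 (Steering).** Let $K=2$ and $\varepsilon=R/T$. For every $\omega\in\mathcal X$ there is $\xi\in\mathcal X$ with
$$\|\xi-\omega\|_1+f_1(\xi)+f_2(\xi)\le C\varepsilon^{1/4}T,$$
where $C$ is an absolute constant.

*Proof.* Write $\omega=(t,g_1,g_2,z)$. The adversary uses two phases, of lengths $t_1=g_1+g_2$ and $t_2=t-t_1$, skipping an empty phase. Set
$$v_1=g_1/t_1,\qquad v_2=(z-g_1)/t_2,\qquad\delta_1=\varepsilon^{1/2},\qquad\delta_2=\varepsilon^{1/4}.$$
In each round of phase $j$, with probability $\delta_j$, it plays $(1,0)$ if $p<v_j$ and $(0,1)$ otherwise. With the remaining probability it plays $(1,1)$ in phase 1 and $(0,0)$ in phase 2.

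The expected gain in a round of phase $j$ is $\delta_j|p-v_j|$ against $v_j$, and at least $-\delta_j$ against every $u$. Iterating (2) gives
$$\delta_1\mathbb E\sum_{\text{phase }1}|p-v_1|\le\varepsilon T,\qquad\delta_2\mathbb E\sum_{\text{phase }2}|p-v_2|\le(\varepsilon+\delta_1)T,\qquad\mathbb Ef_i(\xi_t)\le(\varepsilon+\delta_2)T.$$
Thus the number of pulls of arm 1 in phase $j$ differs from $v_jt_j$ by $O(\varepsilon^{1/4}T+\sqrt T)$ in mean absolute value. The expected number of rounds with unequal rewards is at most $\delta_2T$. Since $1/T\le2\varepsilon$, the final tally satisfies the claim in expectation, and hence for some realization. ∎

### A.2 Linear Regret with Two Arms

The proof combines non-crossing paths (Karlin and McGregor, 1959), inf-convolution and doubling of variables (Crandall et al., 1992), and a discrete div–curl identity (Murat, 1978). We prove everything we use.

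Suppose Theorem 4.1 fails. Then $\varepsilon=R/T\to0$ along a sequence of horizons and policies. All limits below refer to this sequence. Set
$$\theta=\tfrac1{32},\qquad u_\pm=\tfrac12\pm\theta,\qquad F_\pm=F_{u_\pm},\qquad\Lambda^4=C\varepsilon^{1/4},\qquad\lambda=\Lambda^2.$$
Define the distance
$$d(\xi,\omega)=\Lambda\|y(\xi)-y(\omega)\|_1+\lambda|z(\xi)-z(\omega)|.$$
One round changes it by at most $3\Lambda$.

Call a pair $(\xi,\xi')\in\mathcal X^2$ *ordered* if $y(\xi)=y(\xi')$ and $z(\xi)\le z(\xi')$. Define
$$m_\pm(\omega)=\min_{\xi\in\mathcal X}\{F_\pm(\xi)+d(\xi,\omega)\},$$
$$M(\omega)=\min_{(\xi,\xi')\text{ ordered}}\{F_+(\xi)+F_-(\xi')+d(\xi,\omega)+d(\xi',\omega)\}.$$
Fix minimizers $\xi_\pm(\omega)$ for $m_\pm$. The functions $m_\pm$ are nonnegative and 1-Lipschitz for $d$. Lemma A.1, applied with a pair $(\xi,\xi)$, gives $m_++m_-\le M\le\lambda^2T$ on $\mathcal X$.

Let $\langle\cdot\rangle$ denote the average over the integer box
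$$\mathcal B=\{t/T\in[.7,.8],\ z/T\in[.3,.4],\ g_1/T,g_2/T\in[.1,.2]\}.$$
Every fixed neighborhood of $\mathcal B$ eventually lies in $\mathcal X$. Its minimizers have times within $o(T)$ of $t$, so (2) applies to them. Write $D_eh=h(\cdot+e)-h$. For fixed $e$, telescoping gives
$$\langle D_eh\rangle=O(\sup|h|/T),\tag{3}$$
where the supremum is over a neighborhood of $\mathcal B$. This is $O(\lambda^2)$ for $h=m_\pm,M$, and $O(\lambda^8)$ for bounded $h$.

Abbreviate $D_1=D_{e_{10}}$, $D_2=D_{e_{20}}$ and $e_z=e_{10}-e_{20}$. The two zero-reward successors of $\omega$ are $\omega_0=\omega+e_{20}$ and $\omega_1=\omega_0+e_z$. Define the slopes
$$s_\pm(\omega)=\frac{m_\pm(\omega_1)-m_\pm(\omega_0)}{\lambda}\in[-1,1].$$

**Lemma A.2 (Single minimizers).** Fix a sign and drop it from the notation. Let $p=\pi_1(\xi(\omega))$.

1. We have $|p-u|\le3\Lambda$.
2. We have $D_1m=(1-u)\lambda s$ and $D_2m=-u\lambda s$, up to errors with average absolute value $O(\lambda^2)$.
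3. We have $y(\xi(\omega))=y(\omega)$ outside an $o(1)$ fraction of $\mathcal B$.
4. We have $\langle|D_es|\rangle=o(1)$ for $e\in\{e_z,e_{10},e_{20}\}$.

Moreover, $\langle s_\pm\rangle=o(1)$ and $\langle s_+s_-\rangle=o(1)$.

*Proof.* Since $d$ is translation invariant, (2) implies
$$(u-p)(w_1-w_2)+pD_{e_{1w_1}}m+qD_{e_{2w_2}}m\le0.\tag{4}$$
Taking $w=(1,0)$ and $w=(0,1)$ proves part 1.

Taking $w=0$ gives $\tau:=-pD_1m-qD_2m\ge0$. Since $D_1m-D_2m=\lambda s$,
$$D_1m=q\lambda s-\tau,\qquad D_2m=-p\lambda s-\tau.\tag{5}$$
Let $G_k=m(\cdot+e_{k1})-m(\cdot+e_{k0})$. By (4),
$$G_1\le\frac{p-u+\tau}{p},\qquad G_2\le\frac{u-p+\tau}{q}.\tag{6}$$
Using $u/p-(1-u)/q=(u-p)/(pq)$, we obtain
$$uG_1+(1-u)G_2\le-4(p-u)^2+4\tau,\qquad uD_1m+(1-u)D_2m=(u-p)\lambda s-\tau.$$
Averaging and applying (3) gives
$$\langle(p-u)^2\rangle\le\langle\tau\rangle+O(\lambda^2)\le\lambda\langle|p-u|\rangle+O(\lambda^2).$$
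Hence $\langle|p-u|\rangle=O(\lambda)$ and $\langle\tau\rangle=O(\lambda^2)$. Part 2 follows from (5).

By (6), $\langle(G_k)_+\rangle=O(\lambda)$, and then $\langle|G_k|\rangle=O(\lambda)$ by (3). Also $\langle|D_2m|\rangle=O(\lambda)$. Up to fixed shifts, these are the differences of $m$ in the three coordinates of $y$. If $y(\xi(\omega))\ne y(\omega)$, a unit step toward the minimizer lowers $m$ by $\Lambda$. By Markov's inequality, this occurs on a fraction $O(\lambda/\Lambda)=o(1)$, proving part 3.

Substituting part 2 into $D_2D_1m=D_1D_2m$ gives
$$s=u\,s(\cdot+e_{10})+(1-u)\,s(\cdot+e_{20})$$
with average absolute error $O(\lambda)$. Square and average. The three shifts of $s^2$ have the same average up to $o(1)$, so
$$u(1-u)\big\langle(s(\cdot+e_{10})-s(\cdot+e_{20}))^2\big\rangle=o(1).$$
The last two displays prove part 4.

Equation (3) gives $\langle s_\pm\rangle=O(\lambda)$. Finally, consider the identity
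$$D_1(m_+D_2m_-)-D_2(m_+D_1m_-)=D_1m_+\cdot(D_2m_-)(\cdot+e_{10})-D_2m_+\cdot(D_1m_-)(\cdot+e_{20}).$$
By (3), its left side has average $O(\lambda^2\Lambda)$. By parts 2 and 4 and the bound $|D_km_\pm|\le3\Lambda$, its right side has average $\lambda^2(u_+-u_-)\langle s_+s_-\rangle+o(\lambda^2)$. Therefore $\langle s_+s_-\rangle=o(1)$. ∎

Write $\mathcal L=(D_1+D_2)/2$. The next lemma uses the fact that coupled runs cannot cross.

**Lemma A.3 (Ordered pairs).** Uniformly on $\mathcal B$, we have $\mathcal LM\le\lambda(2\theta^2+o(1))$.

*Proof.* Let $(\xi,\xi')$ attain $M(\omega)$, with arm-1 probabilities $p=\frac12+\alpha$ and $p'=\frac12+\beta$. Draw one uniform $U\in[0,1]$. The two runs pull arm 1 when $U<p$ and $U<p'$, respectively.

If their reward totals change identically, the pair stays ordered. Indeed, a positive gap in $z$ shrinks by at most one. A zero gap means $\xi=\xi'$, so the actions agree.

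First suppose $P:=p+p'\le1$. Put $k=(p-p')/P$ and $\kappa=pp'/P$, both zero if $P=0$. Give both runs reward 1 when $U<\kappa$, and reward 0 otherwise. Since $\kappa\le\min(p,p')$, a reward always falls on arm 1 in both runs.

Marginally, the first run faces $w=(1,0)$ with probability $(1-k)/2$, the second faces it with probability $(1+k)/2$, and otherwise $w=0$. The sum of their expected gains in (2) is $\frac12-\theta k-2\kappa$. The successor pair is a candidate for $M(\omega)$, and its distance terms grow by at most $6\Lambda$. Using $2\kappa=P(1-k^2)/2$, we get
$$\frac{1-P}{2}+\frac{Pk^2}{2}-\theta k\le6\Lambda.\tag{7}$$
If $p+p'>1$, reward arm 2 instead. This gives (7) with $P=2-p-p'$ and again $k=(p-p')/P$.

In both cases $|k|\le1$, so (7) forces $P\ge1/2$. Then $Pk^2/2-\theta k\ge-\theta^2$. Also $-\theta k\le6\Lambda$. It follows that
$$|\alpha+\beta|=1-P\le2\theta^2+12\Lambda,\qquad\beta-\alpha\le6\Lambda/\theta.\tag{8}$$

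Now give both runs zero rewards, and move $\omega$ to $\omega_1$ if $U<1/2$ and to $\omega_0$ otherwise. The differences in $y$ do not change. The expected change of $|z(\xi)-z(\omega)|$ is $-\alpha$, $|\alpha|$ or $\alpha$, according as $z(\xi)$ is below, equal to or above $z(\omega)$. The same holds for $\xi'$ with $\beta$.

Because the pair is ordered, and $\alpha=\beta$ when its members coincide, the two changes sum to at most $\max(|\alpha+\beta|,\beta-\alpha)$. By (2), neither $F_+$ nor $F_-$ increases in expectation. The claim follows from (8). ∎

**Proof of Theorem 4.1.** Call $\omega$ *aligned* if both $\xi_\pm(\omega)$ have the same $y$-coordinate as $\omega$. All but an $o(1)$ fraction of points are aligned. For either sign, the Lipschitz property gives
$$z(\xi(\omega_0))>z(\omega_0)\Rightarrow s(\omega)=-1,\qquad z(\xi(\omega_0))<z(\omega_0)\Rightarrow s(\omega-e_z)=1.\tag{9}$$
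The two minimizers are distinct by Lemma A.2(1). Thus, when $\omega_0$ is aligned, one of the cases in (9) applies to at least one of them. Lemma A.2(4) then gives $\langle s_+^2+s_-^2\rangle\ge1-o(1)$.

Set $\Delta=s_+-s_-\in[-2,2]$. By Lemma A.2, $\langle\Delta^2\rangle\ge1-o(1)$ and $\langle\Delta\rangle=o(1)$. Hence $\langle\Delta_+\rangle\ge1/4-o(1)$.

Let $\mathcal G$ consist of the points where $\Delta\ge1/8$, both $\omega_0$ and $\omega_1$ are aligned, $s_+(\omega+e_z)>-1$, and $s_-(\omega-e_z)<1$. The first condition implies $s_+\ge-7/8$ and $s_-\le7/8$. By Lemma A.2, the other conditions therefore remove only an $o(1)$ fraction, and
$$\langle\Delta\,1_{\mathcal G}\rangle\ge1/8-o(1).$$

For $\omega\in\mathcal G$, apply (9) at $\omega$ and $\omega+e_z$. It gives $z(\xi_+(\omega_j))\le z(\omega_j)\le z(\xi_-(\omega_j))$ for $j=0,1$. So $M=m_++m_-$ at both successors, while $M\ge m_++m_-$ at $\omega$. Consequently $\mathcal LM\le\mathcal L(m_++m_-)$ on $\mathcal G$.

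By Lemma A.2(2), the right side equals $-\theta\lambda\Delta$ with average absolute error $O(\lambda^2)$. Using Lemma A.3 outside $\mathcal G$, we obtain
$$\langle\mathcal LM\rangle\le\lambda\big(2\theta^2-\theta/8+o(1)\big)=-\lambda\big(1/512-o(1)\big).$$
This contradicts (3), which gives $\langle\mathcal LM\rangle=O(\lambda^2)$. ∎

### A.3 A Lower Bound for Every Number of Arms

We work near a state where the adversary's remaining advantage is smallest. There the inequalities (1) are nearly equalities, and we compare them around lattice rectangles.

**Localization.** In this subsection put $\varepsilon=2R/T$. Let $(\xi_0,u)$ minimize
$$F_u(\xi)+\varepsilon t(\xi)+16R(u-\tfrac12)^2$$
over $\mathcal X\times[0,1]$. The minimum is at most $R$, so $t(\xi_0)\le T/2$ and $u\in[1/4,3/4]$. Define
$$\Psi(\xi)=F_u(\xi)-F_u(\xi_0)+\varepsilon(t(\xi)-t(\xi_0))\ge0,\qquad\Phi=f_1-f_2+32R(u-\tfrac12).$$
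Minimality gives $\Psi+\delta\Phi+16R\delta^2\ge0$ for $|\delta|\le1/4$. Taking $\delta=\pm1/(8\sqrt R)$ shows that
$$\Psi(\xi)\le1\quad\Longrightarrow\quad|\Phi(\xi)|\le10\sqrt R.\tag{10}$$

Fix the counts of arms $3,\dots,K$ at their values in $\xi_0$, leaving a copy of $\mathbb Z^4$. Let $a=10^{-4}$ and $\rho=(a-\Psi)_+$, with $\rho=0$ outside $\mathcal X$. Let $S$ be a random step equal to each of $e_{10},e_{11}$ with probability $u/2$, and to each of $e_{20},e_{21}$ with probability $(1-u)/2$. For $t(\xi)<T$, define
$$\mathcal E(\xi)=\mathbb E\rho(\xi+S)^2-\rho(\xi)^2+2a\varepsilon.$$
Call $\xi$ *low* if $\rho(\xi)\ge a/2$. Write $v=p_1-u$ and $\kappa=1-p_1-p_2$.

**Lemma A.4 (Energy inequality).** Suppose $\varepsilon\le a$. Then $\mathcal E\ge0$, and each of the four steps from $\xi$ changes $\rho$ by at most $4\sqrt{\mathcal E(\xi)}$. If $\xi$ is low, then $p_1,p_2\ge1/8$, and $v^2$, $\kappa$ and all $\sigma_{i,w}$ are $O(\mathcal E(\xi))$.

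*Proof.* Every step has probability at least $1/8$, so the claim is immediate when $\rho(\xi)=0$. Suppose $\rho=\rho(\xi)>0$. Let $\sigma_w=u\sigma_{1,w}+(1-u)\sigma_{2,w}$, and let $\bar\sigma$ be its average over $w$. By (1),
$$\Psi(\xi)+\varepsilon=\sigma_w-vw_1+(v+\kappa)w_2+\sum_kp_k\Psi(\xi+e_{kw_k}).\tag{11}$$
Since $\Psi\ge0$, we get $|v|,\kappa,\bar\sigma\le2a$, and hence $p_1,p_2\ge1/8$. Taking $w=(0,0)$ and $w=(1,1)$ shows that $\Delta:=\Psi(\xi+S)-\Psi(\xi)$ lies in $[-a,16a]$.

Let $b=\max|\Delta|$. Comparing $w=(1,0)$ with $w=0$ gives $|v|\le2b+4\bar\sigma$. Average (11) over $w$, and replace $(p_1,p_2)$ by $(u,1-u)$. This yields
$$\mathbb E\Delta\le\varepsilon-\bar\sigma-(\tfrac12-17a)\kappa+2|v|b\le\varepsilon-\tfrac12\bar\sigma-\tfrac14\kappa+4b^2.$$

Next, $\rho(\xi+S)^2-\rho^2=-2\rho\Delta+H$, where $H=\Delta^2$ for $\Delta\le\rho$ and $H=2\rho\Delta-\rho^2$ otherwise. In both cases,
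$$H\ge(\rho(\xi+S)-\rho)^2\qquad\text{and}\qquad H\ge\rho\Delta^2/(16a).$$
Apply each bound to half of $H$. Since $\mathbb E\Delta^2\ge b^2/8$ and $1/(256a)\ge9$,
$$\mathcal E(\xi)\ge\rho\,(\bar\sigma+\kappa/2+b^2)+\tfrac12\mathbb E(\rho(\xi+S)-\rho)^2.$$
All claims follow, using $\sigma_{i,w}\le16\bar\sigma$ and $v^2\le8b^2+32\bar\sigma^2$. ∎

**Proof of Theorem 4.2.** Let $\eta>0$ be a small absolute constant. Constants in $O(\cdot)$ do not depend on $\eta$. Set
$$h=\lceil21\sqrt R\rceil+1,\qquad s=3\lceil\sqrt h\rceil,\qquad L=\lceil100hs/\eta\rceil.$$
We will show that $\varepsilon L>\eta^2$. Since $L=O(R^{3/4}/\eta)$, this gives $R^{7/4}=\Omega(T)$ and proves the theorem. Suppose instead that $\varepsilon L\le\eta^2$. Then $\varepsilon\le a$ and $L\le T/2$.

*Choosing a strip.* Let $Y$ be the sum of $J$ independent copies of $S$, where $J$ is uniform on $\{0,\dots,L-1\}$. For any lattice point $\xi$ at time $t(\xi_0)$, telescoping gives
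$$\mathbb E\mathcal E(\xi+Y)\le a^2/L+2a\varepsilon\le1/(3L).$$
It also gives $\mathbb E\rho(\xi_0+Y)^2\ge a^2-2a\varepsilon L$.

For $|i|\le h$, $0\le j\le s$ and $k\in\{-1,0,1\}$, put
$$\xi_{ijk}=\xi_0+Y+i(e_{11}-e_{10})+j(e_{21}-e_{20})+k(e_{10}-e_{20}),\qquad\mathcal E_{ij}=\sum_k\mathcal E(\xi_{ijk}).$$
By Markov's inequality, we can fix a realization with
$$\rho(\xi_{000})\ge a-4\eta^2,\qquad\sum_{i,j}\mathcal E_{ij}\le\eta,\qquad\sum_j\mathcal E_{0j}\le\eta/h.\tag{12}$$

*Relations in one cell.* Cell $(i,j)$ consists of the three points $\xi_{ijk}$ and their successors. Put $y_{ij}=\xi_{ij0}+e_{10}$ and $y'_{ij}=\xi_{ij0}+e_{20}$. Then:

- the successors of $\xi_{ij0}$ are $y_{ij},y_{i+1,j},y'_{ij},y'_{i,j+1}$;
- the arm-2 successors of $\xi_{ij1}$ are $y_{ij},y_{i,j+1}$;
- the arm-1 successors of $\xi_{ij,-1}$ are $y'_{ij},y'_{i+1,j}$.

The cell is connected, so $\rho$ varies on it by $O(\sqrt{\mathcal E_{ij}})$. Call the cell low if all three $\xi_{ijk}$ are low.

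Set $\phi_l=f_l-g_1-g_2$. For $k,l\in\{1,2\}$, subtracting two instances of (1) gives
$$p_k\big(\phi_l(\xi+e_{k1})-\phi_l(\xi+e_{k0})\big)+1_{\{k=l\}}=\sigma_{l,0}-\sigma_{l,\mathbf e_k}.$$
Write $v_{ij}=v(\xi_{ij0})$. In a low cell, Lemma A.4 therefore gives the following relations, where $\approx$ means equality up to $O(\mathcal E_{ij})$:
$$\phi_2(y_{i+1,j})\approx\phi_2(y_{ij}),\qquad\phi_1(y_{i,j+1})\approx\phi_1(y_{ij}),\qquad\phi_2(y'_{i+1,j})\approx\phi_2(y'_{ij}),\tag{13}$$
$$\phi_1(y_{i+1,j})-\phi_1(y_{ij})\approx-\frac1{p_1}\approx-\frac1u+\frac{v_{ij}}{u^2},\tag{14}$$
$$\phi_2(y'_{i,j+1})-\phi_2(y'_{ij})\approx-\frac1{p_2}\approx-\frac1{1-u}-\frac{v_{ij}}{(1-u)^2}.\tag{15}$$
Put $\psi_{ij}=\Psi(y_{ij})$. Up to an additive constant, it equals $u\phi_1(y_{ij})+(1-u)\phi_2(y_{ij})+i+j$. Thus
$$\psi_{i+1,j}-\psi_{ij}\approx v_{ij}/u.\tag{16}$$

*Propagation along the strip.* By (12) and Cauchy–Schwarz, $\sum_j\sqrt{\mathcal E_{0j}}=O(\sqrt\eta)$. Hence $\psi_{0j}=O(\sqrt\eta)$ for all $j$, and every cell of column 0 is low.

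Choose rows $j_0\le s/3$ and $j_1\ge2s/3$, each with total energy $O(\eta/s)$. Let $\bar v_i$ be the average of $v_{ij}$ over $j_0\le j<j_1$. We move away from column 0 in a direction for which the column index $m$ satisfies $m\bar v_0\le0$.

Suppose all cells in columns 0 through $m$ are low. For such a column $i$, sum (15) from $j_0$ to $j_1-1$. Compare with column 0 using the last relation of (13) along the two chosen rows. This gives
$$\bar v_i=\bar v_0+O\Big(\frac\eta{s^2}+\frac1s\sum_j\mathcal E_{ij}\Big).$$
Since $h\le s^2$, summing (16) shows that $\psi_{mj}-\psi_{0j}$ has average $m\bar v_0/u+O(\eta)$ over $j_0\le j<j_1$.

By the first two relations of (13), $\psi_{mj}-\psi_{0j}$ is independent of $j\in[0,s]$ up to $O(\eta)$. Therefore $\psi_{mj}=O(\sqrt\eta)$ for every $j$, with a constant independent of $m$. Adjacent cells share a point, so the next column is low when $\eta$ is small enough.

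By induction we reach $|m|=h$. Along row 0, (13) and (14) show that $\Phi$ decreases by at least $1-O(\mathcal E_{i0})$ with each step to the right. Hence
$$|\Phi(y_{m0})-\Phi(y_{00})|\ge h-O(\eta)>20\sqrt R.$$
Both points have $\Psi\le1$, contradicting (10). ∎

### A.4 Learning with at Least Three Arms

We run Hedge on blocks and store its state in the counts, as in a counter machine (Minsky, 1967). The stored state must remain readable while all arms are sampled at random. We arrange this by assigning disjoint tubes in the space of counts to different states.

**Proof of Theorem 4.3.** Put $d=K-1$ and $\mathbf z=(n_1,\dots,n_d)$. For a small absolute $c_0$, let
$$M=\big\lfloor c_0\big(T/(K^2\log^5T)\big)^\gamma\big\rfloor.$$
It suffices to prove regret $O(KT/M)$ when $M\ge2K$, since the theorem is trivial otherwise.

Let $D=\lceil M\log M\rceil$. A *label* is a pair $L=(\boldsymbol\theta,\boldsymbol\rho)$, where $\boldsymbol\theta\in\{-D,\dots,0\}^K$ has maximum zero and $\boldsymbol\rho\in\mathbb Z_4^K$. There are at most $N_0=K(D+1)^d4^K$ labels. Define
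$$\mathbf q(L)=\mathrm{softmax}(\boldsymbol\theta/M),\qquad\mathbf p(L)=(1-K/M)\mathbf q(L)+\mathbf 1/M.$$
Let $Q$ be the least positive integer with $Q^{d-1}>16KM\,15^dN_0$, and set
$$W=256KMQ\lceil\log T\rceil,\qquad S=QW,\qquad\ell=5KS,\qquad B=3M\ell.$$
Then $Q=O((M^{d+1}\log^dT)^{1/(d-1)})$. Consequently $BM^2=O(K^2M^{1/\gamma}\log^5T)$, which is at most $T$ for small $c_0$.

*Disjoint tubes.* Let $\bar{\mathbf p}$ denote the first $d$ coordinates of $\mathbf p$. We choose offsets $\varphi(L)\in(W\mathbb Z/S\mathbb Z)^d$ such that, at each $j\in[0,B]$, the points
$$\varphi(L)+j\bar{\mathbf p}(L)\pmod S\tag{17}$$
are more than $6W$ apart in sup norm.

It suffices to make them more than $7W$ apart when $j$ is a multiple of $W$. Choose the offsets greedily. Each earlier label and each such $j$ excludes at most $15^d$ offsets. The total excluded is at most $N_0(15KMQ+1)15^d<Q^d$, so a choice remains.

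*The learner.* We first describe a learner that remembers its label. It starts with a fixed label having $\boldsymbol\theta=0$. For each $a\in[d]$, it spends $S$ rounds pulling arm $a$ until $z_a\equiv\varphi(L)_a\pmod S$, and arm $K$ afterward.

It then repeats blocks. Each block has a *play phase* of $B$ independent draws from $\mathbf p(L)$, followed by a *write phase* of $\ell$ rounds. The write phase draws $2K$ symbols, each from the current value of one $g_i$:

1. For each $i$, let $\zeta_i\in[-1,3)$ represent $g_i/(2Bp_i(L))-\rho_i$ modulo 4. Draw $X_i\sim\mathrm{Bernoulli}((\zeta_i+1)/4)$.
2. Set $\tilde X_i=1$ if $\theta_i=-D$, and $\tilde X_i=X_i$ otherwise. Obtain $\boldsymbol\theta'$ from $\boldsymbol\theta+\tilde{\mathbf X}$ by subtracting its maximum. Its entries remain in $[-D,0]$, and it determines $\mathbf p'$.
3. For each $i$, round $g_i/(2Bp_i')$ without bias to an adjacent integer $Y_i$. Set $\rho_i'=Y_i\bmod4$.

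The symbols are the $X_i$ and $\rho_i'$, and the next label is $L'=(\boldsymbol\theta',\boldsymbol\rho')$.

The write phase is divided into slots of $S$ rounds. In each slot the learner pulls one arm of $[d]$ some number of times and fills the rest with arm $K$. Put $a(i)=i+1$ for $i<d$, and $a(d)=a(K)=1$. Then $a(i)\ne i$, and $a$ permutes $[d]$. The slots occur in this order:

- **Clear.** Advance each $z_a$ by less than $W$ to a multiple of $W$.
- **Record.** Draw each symbol concerning arm $i$ in its own slot, and add it to $z_{a(i)}$ at the next unused place value among $W/4,W/16,W/64,W/256$. No count receives more than four symbols.
- **Plan.** For $i\in[d]$, add $J_i=(\varphi(L')_i/W-\lfloor z_i/W\rfloor)\bmod Q$ to $z_{a(i)}$. Since $J_i<W/256$, no carry occurs.
- **Move.** For $i\in[d]$, pull arm $i$ exactly $WJ_i$ times.

There are at most $5K$ slots, and unused rounds go to arm $K$. At the end, $W\lfloor\mathbf z/W\rfloor\equiv\varphi(L')\pmod S$.

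*Reading the state from the tally.* Let $\mathcal G$ be the event that, throughout every play phase, each arm's number of pulls is within $W$ of its conditional mean. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G^c)\le1/T$. We check that, until $\mathcal G$ fails, the tally determines every action probability.

The tally determines the time, and hence the phase and slot. During play, $\mathbf z$ is within $2W$ of (17), which identifies $L$. Initialization and clearing use only the current counts.

During recording and planning, $W\lfloor\mathbf z/W\rfloor$ is constant and within $3W$ of (17) at $j=B$. It therefore identifies $L$. The low digits give all earlier symbols and the number $k$ of pulls of the active arm in the current slot. If $k$ is less than the elapsed time in the slot, the learner has already switched to arm $K$.

Otherwise only arm $a(i)$ has been pulled in this slot, so $g_i$ is unchanged. The tally then determines the law of the required number $V$ of pulls. The learner samples $V$ sequentially, continuing with probability $\mathbb P(V>k\mid V\ge k)$.

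During moving, $J_i=z_{a(i)}\bmod(W/256)$. Indeed, that count is fixed in the current slot, and earlier moves changed it by a multiple of $W$.

These rules, extended arbitrarily to other tallies, define a tally policy. It can be coupled to agree with the learner on $\mathcal G$, so it remains to bound the learner's regret there.

*Regret.* Let $N\le T/B$ be the number of complete blocks. Let $G_{b,i}$ be the sum of $w_{t,i}$ over the play phase of block $b$.

For $b\ge2$, consider the increase of $g_i$ between the drawing of $Y_i$ before block $b$ and the drawing of $X_{b,i}$. It consists of arm $i$'s collected play-phase reward and an extra amount in $[0,2\ell]$. On $\mathcal G$ it is at most $Bp_{b,i}+W+2\ell\le2Bp_{b,i}$. Thus $\zeta_i=g_i/(2Bp_{b,i})-Y_i$, with no modular error. It follows that
$$8BX_{b,i}=2B+G_{b,i}+\beta_{b,i}+Z_{b,i},\qquad0\le\beta_{b,i}\le2\ell/p_{b,i}.\tag{18}$$

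Here $Z_{b,i}$ is the sum of three errors: the rounding error scaled by $2B$, the Bernoulli error scaled by $8B$, and $\sum_t(1_{\{A_t=i\}}/p_{b,i}-1)w_{t,i}$ over the play phase. These are martingale differences whether or not $\mathcal G$ holds, and they occur after $\mathbf q_b$ is determined. Their total variance per block is $O(B^2+BM)=O(B^2)$.

The vectors $\mathbf q_b$ are the Hedge weights with step size $1/M$ for the gains $\tilde{\mathbf X}_b\in[0,1]^K$. Their regret is at most $M\log K+N/(8M)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Also $\tilde{\mathbf X}_b\ge\mathbf X_b$ and $\mathbf q_b^\top(\tilde{\mathbf X}_b-\mathbf X_b)\le Ke^{-D/M}\le K/M$. Hence
$$\max_i\sum_b\big(X_{b,i}-\mathbf q_b^\top\mathbf X_b\big)\le M\log K+(K+1)N/M.$$

Substitute (18), using $\mathbf q_b^\top\boldsymbol\beta_b\le4K\ell$ and $\|\mathbf p_b-\mathbf q_b\|_1\le2K/M$. All martingale errors, including that of the collected reward, contribute $O(KB\sqrt N)$ in expected absolute value. Initialization, writing, the first block and the final incomplete block cost $O(N\ell+B)$. The total is
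$$O\big(BM\log K+KT/M+KN\ell+KB\sqrt N\big)=O(KT/M),$$
because $BM^2\le T$. Nothing in the argument depends on the initial tally. ∎

### A.5 Hannan Consistency

**Proof of Corollary 4.4.** For $K\ge3$, run Theorem 4.3 in epochs of lengths $k=3,4,\dots$. Let $V_k$ be the positive part of the regret in epoch $k$. Then $\sum_k\mathbb EV_k/k^2<\infty$. By Kronecker's lemma, $k^{-2}\sum_{j\le k}V_j\to0$ almost surely. The elapsed time is of order $k^2$, and an incomplete epoch costs at most $k$. This proves consistency.

For $K=2$, choose epoch lengths with $\sum_{j<k}T_j=o(T_k)$. At the start of each epoch, with current tally $\xi$, use the adversary of Theorem 4.1 for the policy $\pi(\xi+\cdot)$. At the ends of all sufficiently late epochs, $\mathbb E\max_i\mathrm{Reg}_t(i)/t\ge c/2$. By the reverse Fatou lemma, the limit superior is positive with positive probability. ∎

### A.6 Recovery from Initial Corruption

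**Proposition A.5.** There is a two-armed tally policy with the following property. If rewards are arbitrary in the first $C$ rounds and i.i.d. afterward, then $\max_i\mathbb E\,\mathrm{Reg}_T(i)\le C+O(T^{4/5})$.

*Proof.* Let $m=\lceil T^{1/5}\rceil$ and $P=m^4+4m^3+1$. In block $b=0,1,\dots$, put
$$k=(n_1-4m^3b)\bmod P,\qquad H=k+(g_1-g_2-T)/m^2.$$
Each block has four phases:

1. For $3m^3$ rounds, pull arm 1 exactly when $H<0$.
2. For $2m^3$ rounds, alternate the arms.
3. For $m^4$ rounds, pull arm 1 exactly when $H\ge m^3$.
4. For $8m^3+1$ rounds, pull arm 1 exactly when $k\ne4m^3$.

Suppose a block starts with $k=0$, so that $H\in[-2m^3,0]$. During phases 1–3, $k$ does not wrap around. Arm 1 raises $H$ by between 1 and 2, and arm 2 lowers it by between 0 and 1. Thus phase 1 ends with $H\in[-1,2]$, and phase 3 uses one arm throughout. Phase 4 then reaches $k=4m^3$, so the next block also starts with $k=0$.

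Consider an uncorrupted block with mean gap $\Delta$. Phase 2 adds to $H$ the amount $m^3$, plus the difference of the two collected rewards divided by $m^2$. If $\Delta\ge4/m$, Chebyshev's inequality bounds the probability of choosing the worse arm by $2/(m^3\Delta^2)$. For every $\Delta$, the block therefore has expected regret $O(m^3)$. Summing over blocks gives $C+O(T/m+m^4)$. ∎

## B Proofs and Technical Details for Section 5

**Proof of Theorem 5.1.** *Implementation.* Take
$$\mathbf W^{PV}=\mathrm{diag}(\boldsymbol\Pi,0),\qquad\mathbf W^{KQ}=(-\lambda\mathbf 1;1)\,\mathbf q^\top/K,\qquad\rho=W.$$
Put $\mathbf h_t=\sum_{j\le t}(r_j-r_{j-1})\mathbf x_j$. As in the two-channel calculation of Yu et al. (2026), the first $K$ rows of $\mathbf E\mathbf E^\top$ are $[\mathrm{Diag}(\mathbf n_t)+\mathbf 1\mathbf 1^\top,\ \mathbf h_t]$. The output at the query is therefore $\mathbf 1+\boldsymbol\Pi(\mathbf h_t-\lambda\mathbf n_t)/W=\mathbf s_t/W$.

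*Regret.* The entries of $\mathbf s_t$ sum to $KW$, so the policy is well defined. If $W<13$, the claimed bound exceeds $T$. We may therefore assume $\lambda\le1$.

Fix an arm $i$ and put $v_t=s_{t,i}+r_t/K+6$. Its increment is
$$\Delta_t=(r_t-r_{t-1}-\lambda)x_{t,i}+\lambda/K\in[-2,1].$$
This is negative only if arm $i$ is pulled, which requires $v_{t-1}>6$. Hence $v_t\ge4$ and $s_{t,i}\ge-3$. Since this holds for all arms,
$$KW\le\|(\mathbf s_t)_+\|_1\le K(W+3),\qquad v_t\le K(W+6)=Kv_0.$$

Condition on the past and on $\mathbf w_t$. Write $v=v_{t-1}$, $k=KWp_{t,i}$ and $g=w_{t,i}-r_{t-1}-\lambda\le1$. The preceding bounds imply $0\le1-k/v\le7/v+3/W$. Moreover,
$$\mathbb E\Delta_t=p_{t,i}g+\lambda/K,\qquad\mathbb E\Delta_t^2\le4p_{t,i}+\lambda^2/K^2.$$
Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$KW\,\mathbb E\log\frac{v_t}{v}\ \ge\ \frac{kg+\lambda W}{v}-\frac{4k}{v^2}-\frac{\lambda^2W}{Kv^2}\ \ge\ g-\frac3W+\frac{7\lambda W/8-11}{v}.$$
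Since $\lambda W=13$, the right side is at least $w_{t,i}-r_{t-1}-16/W$. Sum over $t$ and use $\sum_tr_{t-1}\le\sum_tr_t$. This gives
$$\mathbb E\,\mathrm{Reg}_T(i)\le KW\log K+16T/W=8\sqrt{KT\log K}.\qquad∎$$
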